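# Parallel Sampling of Diffusion-limited Aggregation: An $M^{2/3}$ Algorithm and a Matching Conditional Lower Bound for Low-resistance Planar Media

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the parallel time needed to sample a diffusion-limited aggregation (DLA) cluster of $M$ particles with polynomially many processors. On a finite graph of bounded degree, with effective resistance $R$ between the seed and the source of walkers, the cluster can be sampled exactly in expected time $1+M^{2/3}R^{1/3}$, up to subpolynomial factors. On the square lattice this gives time $M^{2/3+o(1)}$, with inverse-polynomial error and no scaling assumptions. We then show that DLA with unbiased random walkers evaluates arbitrary Boolean circuits in suitably designed subgraphs of the square lattice. This yields lower bounds for every sampler of such planar media, including approximate ones. Polylogarithmic time is impossible unless $\mathbf P\subseteq\mathbf{RNC}$. If long computations in small memory admit no polynomial parallel speed-up, then $2/3$ is the optimal exponent for planar media of logarithmic resistance. The lower bounds are worst-case over media and do not apply to the lattice without obstacles.

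## I. Introduction

This paper concerns the amount of sequential computation needed to produce a diffusion-limited aggregate. In DLA [1], random walkers are released one after another, and each is frozen where it first touches the cluster formed by its predecessors. Every particle can affect all later ones, but the same distribution might be obtainable by a much shorter route.

Moriarty, Machta, and Greenlaw [2] proposed measuring the history dependence of DLA by the running time $T$ of the fastest parallel sampler. For a cluster of radius $L$ and mass $M\sim L^D$, they defined a dynamic exponent by

$$T\sim L^z. \tag{1.1}$$

Scaling arguments and simulations gave $T\sim M^{0.74}$, or $z\approx1.26$, for their algorithm, and they suggested that this might be optimal. Tillberg and Machta [3] later found an iterative algorithm for which simulations indicate $z=1$. Neither running time was proved.

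Less is known about lower bounds. Two particular ways of generating DLA lead to $\mathbf P$-complete problems [4,5]. These results treat the randomness as an adversarial input, so they leave open the possibility of a different and much faster sampler. The gap is pointed out in Refs. [2,5] and again in Machta's survey [6].

We address both directions by allowing the cluster to grow in a *medium*, such as a lattice with inert obstacles. Our upper bound depends on the medium through its electrical resistance, and it is $M^{2/3+o(1)}$ on the square lattice. The same bound holds for the number of iterations in the off-lattice Brownian model. In the notation of Eq. (1.1) it reads $z\le 2D/3$, which is about $1.14$ at the measured off-lattice value $D\approx1.715$.

For the lower bound we construct planar media in which a *typical* cluster records a prescribed computation. Any sampler must reproduce that record, however it works internally. Under a sequentiality hypothesis of the kind used in cryptography, the two bounds match for planar media of logarithmic resistance. Eden growth behaves differently: its reduction to shortest paths [7] gives a polylogarithmic-time sampler in every medium.

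Section II defines the model and states the results, and Sec. III relates them to earlier work. The algorithm is given in Sec. IV and analyzed in Sec. V. Section VI constructs the computing medium, Sec. VII shows that its gates work, and Sec. VIII derives the lower bounds. Section IX discusses what remains open.

## II. Model and Statement of Results

A *medium* is a finite connected graph with $n$ edges, a seed $o$, and a source $s$ at distance at least $M+2$ from $o$. Every vertex other than $s$ has degree at most a constant $\Delta$. A *planar medium* is a medium that is an induced subgraph of $\mathbb Z^2$. The missing sites act as reflecting walls.

For a vertex set $A$, let $\bar A$ consist of $A$ and its neighbors. Take independent simple random walks $\omega_1,\dots,\omega_M$ from $s$ and set

$$A_0=\{o\},\qquad A_t=A_{t-1}\cup\{x_t\}, \tag{2.1}$$

where $x_t$ is the first vertex of $\omega_t$ in $\bar A_{t-1}$. Vertices of the cluster $A$ are *occupied*, and vertices of $\bar A$ are *absorbed*. Let $H_A(y)$ be the probability that a walk from $s$ first meets $\bar A$ at $y$, and let $p(A)=\max_y H_A(y)$.

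We use the standard electrical description of random walks [8]. Give each edge unit resistance, ground $\bar A$, and inject a unit current at $s$. Denote the potential by $v_A$ and put $R(A)=v_A(s)$. A walker enters $\bar A$ along a given edge with probability equal to the current in that edge. The current is a superposition of paths from $s$ to $\bar A$ along which the potential decreases. We write $R$ for the effective resistance between $o$ and $s$, so that $R(A_t)\le R$.

All algorithms run on a probabilistic parallel random-access machine (PRAM) with polynomially many processors, as in Ref. [2].

**Theorem 1.** *In every medium, $A_M$ can be sampled exactly in expected time*

$$\bigl(1+M^{2/3}R^{1/3}\bigr)\,2^{O(\sqrt{\log M})}\,(\log n)^{O(1)}. \tag{2.2}$$

*For every fixed $c>0$, DLA on $\mathbb Z^d$ with walkers from infinity can be sampled within total variation distance $O(M^{-c})$ in expected time $M^{\theta_d+o(1)}$. Here $\theta_2=2/3$, $\theta_3=5/9$, and $\theta_d=2/d$ for $d\ge4$.*

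The lower bounds use *register programs*. Such a program has $W$ one-bit registers with given initial values, and $N$ instructions. Each instruction replaces one register by the NAND of two registers. Finding the final values is $\mathbf P$-complete, since with one register per gate it is the NAND circuit value problem [9].

**Theorem 2.** *From a register program one can construct, in polylogarithmic parallel time, a planar medium, a mass $M$, and a decoder. Given any set of sites, the decoder runs in polylogarithmic parallel time and either rejects or returns the correct final register values. Given $A_M$, it returns them with probability at least $3/4$. Either of the following can be arranged:*

*(a) $M,\,n\le N\,(W+\log N)^{O(1)}$;*

*(b) $M\le N^{3/2}(W+\log N)^{O(1)}$, $\;n\le C_0M^2$, and $R\le C_0\log M$, where $C_0$ is an absolute constant.*

Call a planar medium *low-resistance* if $n\le C_0M^2$ and $R\le C_0\log M$. We take $C_0$ large enough to include an empty square box of side $3M$ with a central seed and a corner source. An *approximate sampler* is one whose output is within total variation distance $1/2$ of the law of $A_M$.

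Determining an exponent requires a quantitative assumption.

**Hypothesis S.** *There is no $\alpha>0$ such that all register programs can be evaluated without error in expected parallel time $N^{1-\alpha}(W+\log N)^{O(1)}$.*

A failure of Hypothesis S would give a polynomial speed-up for every sufficiently long iteration of a small circuit. Examples are the repeated squaring used in time-lock puzzles [10] and the iterated functions used for verifiable delay [11].

**Corollary 3.**

*(i) If low-resistance planar media have a polylogarithmic-time approximate sampler, then $\mathbf P\subseteq\mathbf{RNC}$.*

*(ii) Under Hypothesis S, they have no approximate sampler with expected time $O(M^{2/3-\alpha})$ for any $\alpha>0$. The optimal exponent for this class is then exactly $2/3$.*

*(iii) Under Hypothesis S, general planar media have no approximate sampler with expected time $M^{1-\alpha}(\log n)^{O(1)}$ for any $\alpha>0$.*

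## III. Previous Algorithms and Hardness Results

The algorithm of Ref. [2] sends many walkers against the current cluster and accepts them up to the first interference. The algorithm of Ref. [3] retains tentative positions beyond that point and corrects them repeatedly. Ours is a simplified form of the second idea, and what is new is its analysis. Similar estimates on the spread of disagreements have been used to parallelize single-site Markov chains [12]. General sublinear-time parallel samplers [13] require conditional marginals of the target distribution, which are not available for DLA.

The other ingredient of the upper bound is the fact that a particle landing at a site of harmonic measure $p$ changes the logarithmic capacity by about $p^2$. Halsey [14] applied this to DLA. Losev and Smirnov [15] used it to reprove Kesten's bound $O(M^{2/3})$ on the radius [16]. We use it to count iterations.

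The closest hardness results are those of Machta [4] for fluid invasion and of Machta and Greenlaw [5] for prescribed walks; see also Ref. [17] for biased walks. From Ref. [5] we take the idea of a single path that visits all gates in order. There the input steers each walker to its assigned gate. Here the walkers cannot be steered, and every exposed tip grows at all times. Storage, timing, and noise suppression must therefore come from the geometry. The quadratic quantity that we use to compare two growing tips is a variant of the invariant of the OK Corral process [18].

## IV. Parallel Algorithm for DLA

Set

$$k=\bigl\lceil\sqrt{\log_2 M}\,\bigr\rceil,\qquad \epsilon=(4\Delta)^{-k-1}. \tag{4.1}$$

We may assume that $M$ is large enough that $1/M\le\epsilon/8$.

First generate all $M$ walks, each until it reaches $o$. Then repeat the following *pass* until all particles are committed. At its start $t$ particles are committed, and $A=A_t$.

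1. For all $i>t$ in parallel, let $x_i^1$ be the first vertex of $\omega_i$ in $\bar A$.
2. For $j=1,\dots,k$, and for all $i>t$ in parallel, let $x_i^{j+1}$ be the first vertex of $\omega_i$ that is in or adjacent to $A\cup\{x_l^j:t<l<i\}$.
3. Let $t'$ be the least $i$ with $x_i^{k+1}\ne x_i^k$. If there is none, let $t'=M$.
4. Commit the positions $x_i^{k+1}$ for $t<i\le t'$.

Each simultaneous update of the positions is a *sweep*. Taking $k=1$ would give the acceptance rule of Ref. [2].

The output is exact. We have $x_l^k=x_l^{k+1}$ for $t<l<t'$, so induction on $i$ gives $x_i^{k+1}=x_i$ for $t<i\le t'$. Moreover, $x_i^j$ depends only on walks with index at most $i$. Thus $t'$ is a stopping time, and at the start of each pass the uncommitted walks are independent of the past.

A sweep consists of minimum computations and takes time $O(\log n)$. To generate $4n^2$ steps of a walk, choose an independent random neighbor for each vertex and each step, and compose the resulting maps by parallel prefix. Rejection sampling makes all these choices exactly uniform in expected time $O(\log n)$.

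The expected hitting time of $o$ from any vertex is at most $2n^2$. Hence $O(\log M)$ such batches finish all the walks, in expectation. Only the order of first visits is stored. The preparation therefore takes expected time $(\log n)^{O(1)}$.

## V. Analysis of the Number of Passes

A pass can be short only if some site has large harmonic measure. We show that such a site tends to lower the resistance, which cannot happen often. In this section probabilities are conditional on the start of the pass, and

$$p=p(A),\qquad m=\lceil\epsilon/p\rceil.$$

**Lemma 4.** *With probability at least $1-1/M$, we have $t'\ge\min(t+m,M)$.*

*Proof.* Let $z$ be at distance $r$ from $A$, where $1\le r\le M-t+1$. A shortest path from $z$ to $\bar A$ avoids $s$, and a walk at $z$ follows it with probability at least $\Delta^{1-r}$. The strong Markov property gives

$$\Pr(\omega_i\text{ visits }z\text{ no later than it hits }\bar A)\le\Delta^{r-1}p. \tag{5.1}$$

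Consider the indices $t<i\le\min(t+m,M)$. Let $Z_j$ count those with $x_i^j\ne x_i^{j-1}$. We regard $x_i^0$ as absent, so that $Z_1\le M$ counts them all.

Suppose $x_i^{j+1}\ne x_i^j$. The earlier of these two points on $\omega_i$ stops the walk in one sweep but not in the other. It is therefore equal or adjacent to $x_l^j$ or $x_l^{j-1}$, for some $l<i$ counted by $Z_j$.

For each such $l$ there are at most $2(\Delta+1)$ vertices of this kind. They are independent of $\omega_i$. They also lie within distance $\min(j+1,M-t)$ of $A$, because by induction $x_l^j$ lies within distance $\min(j,l-t)$ of $A$. For $1\le j\le k$, Eq. (5.1) now yields

$$\mathbb E Z_{j+1}\le 2(\Delta+1)\Delta^jp\,(m-1)\,\mathbb E Z_j\le4^{-k}\,\mathbb E Z_j. \tag{5.2}$$

Hence $\mathbb E Z_{k+1}\le M4^{-k^2}\le1/M$. If $Z_{k+1}=0$, the conclusion holds. ∎

**Lemma 5.** *If $A\subseteq A'$ and $y\in\bar A$, then*

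$$R(A)-R(A')\ge\bigl(H_A(y)-H_{A'}(y)\bigr)^2/\Delta. \tag{5.3}$$

*Proof.* Let $\mathcal E$ be the Dirichlet form. If $f$ vanishes on $\bar A$, then $\mathcal E(v_A,f)=f(s)$, and likewise for $A'$. So $f=v_A-v_{A'}$ satisfies $\mathcal E(f,f)=R(A)-R(A')$. Also $f(y)=0$ and $\sum_{z\sim y}f(z)=H_A(y)-H_{A'}(y)$. Keep only the edges at $y$ in $\mathcal E(f,f)$ and apply the Cauchy–Schwarz inequality. ∎

**Lemma 6.** *Let $0\le t_1<t_2\le M$, and suppose that $R(A_{t_1})\le R_*$ always holds. For any $p_*>0$, the expected number of passes that start with $t_1\le t<t_2$ is at most*

$$2+\frac{2(t_2-t_1)p_*}{\epsilon}+\frac{32\Delta R_*}{\epsilon p_*^2}. \tag{5.4}$$

*The last term may be omitted if $p(A_t)\le p_*$ always holds in this range.*

*Proof.* We divide the passes into three kinds and define a success for each kind. The expected number of passes of a kind is at most the largest possible number of successes divided by a lower bound on the conditional success probability.

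If $t+m\ge t_2$, then by Lemma 4 the pass is the last one in the range with probability at least $1/2$. This can happen once, which gives the first term.

If $t+m<t_2$ and $p\le p_*$, then with probability at least $1/2$ the pass commits at least $\epsilon/p_*$ particles with indices in $(t_1,t_2]$. This gives the second term.

Finally, suppose $t+m<t_2$ and $p>p_*$. Choose $y$ with $H_A(y)=p$. While the harmonic measure of $y$ exceeds $p/2$, each particle lands at $y$ with probability greater than $p/2$. After such a landing the measure of $y$ is zero. So the measure falls to $p/2$ or less within $m$ particles with probability at least

$$1-(1-p/2)^m\ge\epsilon/4.$$

By Lemmas 4 and 5, the pass lowers the resistance by at least $p_*^2/(4\Delta)$ with probability at least $\epsilon/4-1/M\ge\epsilon/8$. This can happen at most $4\Delta R_*/p_*^2$ times, which gives the third term. ∎

*Proof of Theorem 1.* Taking $t_1=0$, $t_2=M$, $R_*=R$, and $p_*=(R/M)^{1/3}$ gives Eq. (2.2).

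For $\mathbb Z^d$, collapse the exterior of the ball of radius $r'=M^{c+3}$ to a single source. For sets of radius at most $r\le r'/4$, the hitting distribution from this source equals harmonic measure from infinity up to a factor $1+O((r/r')\log(r'/r))$. This follows from reversibility and Theorem 2.1.3 of Ref. [19]. The total error over $M$ particles is $O(M^{-c})$.

For $d=2$ we have $R=O(\log M)$, so $\theta_2=2/3$. For $d\ge3$, Thomson's principle applied to the uniform charge on $A_t$ gives

$$R(A_t)\le \frac{C}{|A_t|^2}\sum_{y,z\in A_t}(1+|y-z|)^{2-d}=O(t^{2/d-1}). \tag{5.5}$$

Apply Lemma 6 on dyadic ranges $[t,2t)$. For $d=3$, the choice $p_*=(R_*/t)^{1/3}$ gives $O(t^{5/9}/\epsilon)$ passes. For $d\ge4$, the maximum principle gives $p(A)\le\Delta R(A)$, and the choice $p_*=\Delta R_*$ gives $O(t^{2/d}/\epsilon)$ passes. Summing over the ranges completes the proof. ∎

The argument also covers off-lattice DLA. Here we count sweeps and do not address numerical precision.

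**Proposition 7.** *For planar Brownian discs of unit diameter, the algorithm uses $M^{2/3+o(1)}$ sweeps in expectation.*

*Proof.* Now $A$ is the set of centers and $\bar A$ is its closed unit neighborhood. Walkers start uniformly on the circle of radius $M+2$, so $H_A$ is harmonic measure from infinity. Fix a Lipschitz function $0\le\phi\le1$ that equals $1$ for $|z|\le1/4$ and $0$ for $|z|\ge1/2$. Replace $H_A(y)$ throughout by $\int\phi(z-y)\,dH_A(z)$.

Consider a walker that reaches a unit disc centered within distance $j$ of some $a\in A$. With probability at least $\log2/\log(2j+2)$, it then hits $\bar A$ before leaving the disc of radius $2j+2$ about $a$. That disc has harmonic measure $O(j^2p)$. So the unit disc is visited before $\bar A$ with probability $O(j^3p)$. Equation (5.2) therefore holds with a sufficiently large constant $\Delta$.

Let $v_A$ be the Green function that vanishes on $\bar A$ and has the expansion $v_A(z)=(2\pi)^{-1}\log|z|+R(A)+o(1)$. Its Laplacian is $H_A$, and Green's identity gives

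$$R(A)-R(A')=\int|\nabla(v_A-v_{A'})|^2.$$

Integration by parts against $\phi$ gives Eq. (5.3), again with a large constant $\Delta$. The total decrease of $R(A_t)$ is $O(\log M)$, and this plays the role of $R_*$.

Finally, a particle lands at distance less than $1/2$ from $y$ with probability at least $H_A(y)$, and such a landing reduces $H_A(y)$ to zero. The proof of Lemma 6 now applies unchanged. ∎

## VI. A Planar Medium That Computes

We first put the program into a form that can be drawn without crossings. A *stack program* operates on an upper and a lower stack of bits. Each instruction takes an upper operand and a lower operand, each of which is either a constant or popped from the corresponding stack. It computes their NAND and pushes the result on one stack, on both, or on neither.

View the two stacks as a row of bits with a cursor between their tops. A NAND with the constant $1$ is a negation. Two negations can move a bit across the cursor or duplicate it. We can also create a constant, delete a bit, or replace two adjacent bits by their NAND.

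Adjacent bits can be exchanged as in Goldschlager's crossover [20]. For a symmetric binary operation $*$, consider

$$(x,y)\to(x,x,y,y)\to(x,\,x*y,\,y)\to(x,\,x*y,\,x*y,\,y)\to\bigl(x*(x*y),\;(x*y)*y\bigr).$$

If $*$ is NAND, one further NAND produces $x\oplus y$. If $*$ is $\oplus$, the result is $(y,x)$.

Each register instruction can therefore be replaced by a *block* of $O(W)$ stack instructions. We end every block by moving the cursor across the whole row and back. Then every bit present at the start of a block is popped during it, and the upper stack is empty between blocks. Two further blocks create the initial row and delete the final one. The $N+2$ blocks can be written down independently in parallel.

Let $\tau=C_1(W+\lceil\log_2N\rceil)$, where $C_1$ is a large even constant. Each block has at most $\tau/2$ instructions, so each pushed bit is popped within $\tau$ instructions. From now on $o(\cdot)$ refers to $\tau\to\infty$, uniformly over programs. Put $h=\tau^3$ and

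$$K=h^7,\qquad\delta_1=h^{-21},\qquad\delta_2=h^{-11},\qquad\delta_3=h^{-6},\qquad w=h^{100}. \tag{6.1}$$

We have not tried to make these powers small.

The *device* is a network of *channels*, which are paths one site wide. Lengths are measured in units of $w$ lattice steps. Each stack instruction has a *gate*, built as follows.

1. A link of three unit channels runs from the exit of the preceding gate through a feed point $f$ and a vertex $c$ to a fork $a_0$. The first link starts at the seed.
2. Two rails of length $3$, upper ($+$) and lower ($-$), run from $a_0$ to the exit $q$. They contain vertices $a_1^\pm$, $a_2^\pm$, and $a_3^\pm$ at distances $1$, $2$, and $3-\delta_3$ from $a_0$.
3. For $i=1,2$, a rung of length $\delta_i$ joins $a_i^+$ to $a_i^-$.
4. Each pushed bit has a *wire* from $a_3^\pm$ of the gate that pushes it to $a_1^\pm$ of the gate that pops it, with the sign given by the stack. Upper wires have length $K^+=K$, and lower wires have length $K^-=K+\delta_3/2$.

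```
                    input       output
                      |           |
                +----a1+---a2+---a3+--+
                |     |     |         |
  ---f----c----a0     |     |         q---
                |     |     |         |
                +----a1----a2----a3---+
                      |           |
                    input       output
```

A bit is represented by a number $\xi\in\{0,1\}$. On the upper side $\xi$ is the bit, and on the lower side it is the complement. We will show that, when a wire is read, its resistance to the cluster is

$$K^\pm+\xi\delta_3+o(\delta_3). \tag{6.2}$$

Accordingly, a constant operand is supplied by a wire of length $K^\pm+\xi\delta_3$ from $c$ to $a_1^\pm$.

The intended behavior is as follows. Two tips of the cluster race along the rails. Each input wire drains a little current from its rail, so the rail with the larger input resistance is slightly faster. The two rungs amplify its lead. The winner reaches $q$ and leaves the loser's vertex $a_3$ unabsorbed, which adds about $\delta_3$ to the resistance of the loser's output wire.

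To embed the device in $\mathbb Z^2$, first draw it on a coarse grid. Put the links on row $0$ and the rails on rows $\pm1$, with seven columns per gate. Draw each wire as a rectangular arch on its own side, with height one more than its width. By the stack discipline, arches on the same side are nested or disjoint. The drawing thus has no crossings, and each channel has drawn length $O(\tau)$.

Now magnify by $\sigma=h^{60}$. The prescribed channel lengths, in lattice steps, are even numbers between $h^{79}$ and $2h^{107}$, so each exceeds its drawn length by an even number. Choose one coarse edge of each channel. In its middle third, insert rectangular detours of width $2$, spacing $2$, and height at most $\sigma/4$. These can add any even length up to a constant multiple of $\sigma^2$, and detours on different coarse edges do not touch.

The result is an induced subgraph with exactly the prescribed lengths. Pushes can be matched to pops using prefix sums, and all coordinates then follow by arithmetic. The construction thus takes polylogarithmic parallel time.

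## VII. Analysis of a Gate

The rest of the medium will meet the device only at the seed, at feed points, and at the last exit. A *device particle* is one that enters $\bar A$ along an edge of the device. Let $u$ be the potential, in any normalization, and let $I$ be the total current entering $\bar A$ along device edges.

We say that the device is *properly fed* if three conditions hold:

- $I>0$;
- no unabsorbed device vertex has an absorbed neighbor outside the device;
- for every device vertex $y$, with distance measured within the device,

$$u(y)\le2I\operatorname{dist}(y,\bar A). \tag{7.1}$$

A gate is *completed* when its exit is absorbed.

**Lemma 8.** *With probability $1-o(1)$, the following holds for as long as the device is properly fed. The gates of the program are completed in order, each within $10w$ device particles. In a completed gate exactly one of $a_3^\pm$ is occupied, and it is $a_3^+$ precisely when the instruction has value $0$.*

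The proof occupies the rest of this section.

### A. Fluctuations

Normalize $I=1$, and measure resistance, like length, in units of $w$. Let time advance by $1/w$ with each device particle. Conditioned on being a device particle, a walker enters along each device edge with probability equal to its normalized current.

In a channel with exactly one absorbed end, the absorbed sites form an initial segment. Call the remaining length the *gap*. An arrival along the channel shortens the gap by $1/w$. The gap can also shrink by $1/w$ once for another reason, when the absorbed end is occupied from a different channel.

Let $\Psi=\sum_e\Phi_e(r_e)$ involve a bounded number of gaps $r_e$, with currents $I_e$, where $\Phi_e'$ and $\Phi_e''$ are bounded. Start at a stopping time and stop after time at most $20\tau$. Taylor's formula and the maximal Azuma inequality show that, throughout this interval,

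$$\Bigl|\Psi(t)-\Psi(0)+\int_0^t\sum_e\Phi_e'(r_e)I_e\,dt'\Bigr|\le\eta,\qquad\eta=h^{-42}, \tag{7.2}$$

except with probability $\exp(-\Omega(\eta^2w/\tau))=\exp(-\Omega(h^{15}))$. In the same way, the number of arrivals along a predictably chosen set of edges, divided by $w$, stays within $\eta$ of the integral of their current.

We use a bounded number of these estimates per gate. Each is started when the relevant stage begins and stopped when it ends or proper feeding fails. There are at most $(N+2)\tau\le e^{O(\tau)}$ gates, so all the estimates hold with probability $1-o(1)$. On this event the rest of the proof is a deterministic induction over particles.

### B. Stability of the wires

Suppose that all gates before the current one have behaved as claimed. There are $O(\tau)$ unread wires that start at or before the current gate, and their ends are within distance $O(\tau)$ of $\bar A$. By Eq. (7.1), each carries current $O(\tau/K)$ as long as at least half of it is unabsorbed.

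If such a wire starts at an unabsorbed $a_3^\pm$ of a completed gate, its current reaches the cluster through the two adjoining pieces of rail. We count arrivals along those pieces as arrivals along the wire. All other parts of completed gates are absorbed or cut off from the source.

The wires together carry current $O(\tau^2/K)=o(1)$. The remainder enters along the link, rails, and rungs of the current gate, whose total length is $9+o(1)$. The gate is therefore completed within time $10$.

Each wire is read within time $10(\tau+1)$ of the start of its gate. In that time it loses length at most

$$O(\tau^2/K)+2\eta=o(\delta_3). \tag{7.3}$$

In particular, no wire comes close to being half absorbed before it is read.

### C. Balance of the two rails

Let $I_i^\pm$ be the current leaving $a_i^\pm$ along the rail toward the seed. Let $J^\pm$ be the current delivered to $a_3^\pm$ by its output wire, or zero if there is none. Let $g^\pm$ be the conductance from $a_1^\pm$ to the cluster through its input wire. Define

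$$U_1^\pm=u(a_1^\pm),\qquad U_2^\pm=u(a_2^\pm),\qquad U_3^\pm=u(q)+\delta_3J^\pm,$$

$$F_1^\pm=I_1^\pm+g^\pm U_1^\pm,\qquad F_2^\pm=I_2^\pm,\qquad F_3^\pm=I_3^\pm.$$

Ohm's law gives $U_3^\pm=u(a_3^\pm)+\delta_3I_3^\pm$ while $a_3^\pm$ and $q$ are unabsorbed. It also gives $U_{i+1}^\pm=U_i^\pm+I_{i+1}^\pm$ for $i=1,2$, while the rail is unabsorbed from $a_i^\pm$ onward.

We claim that, while both rails are unabsorbed from $a_i^\pm$ onward,

$$(U_i^-+\rho_iF_i^-)-(U_i^++\rho_iF_i^+)=e_i. \tag{7.4}$$

Here $\rho_3=0$ and $e_3=\delta_3(J^--J^+)$, and for $i=2,1$,

$$\frac1{\rho_i}=\frac1{1+\rho_{i+1}}+\frac2{\delta_i},\qquad e_i=\frac{\rho_i\,e_{i+1}}{1+\rho_{i+1}}. \tag{7.5}$$

For $i=3$ the claim follows from the definition of $U_3^\pm$. For $i<3$, put $V=U_i^--U_i^+$. The claim at level $i+1$ gives

$$I_{i+1}^+-I_{i+1}^-=\frac{V-e_{i+1}}{1+\rho_{i+1}}.$$

Conservation of current at the two ends of the rung gives

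$$F_i^+-F_i^-=I_{i+1}^+-I_{i+1}^-+2V/\delta_i.$$

Together these prove Eq. (7.4).

We have $\rho_i=(1/2+o(1))\delta_i$ for $i=1,2$, and $|J^\pm|=O(\tau/K)$. Hence

$$|e_3|=O(\tau h^{-13}),\qquad|e_2|=O(\tau h^{-24}),\qquad|e_1|=O(\tau h^{-45}). \tag{7.6}$$

The rungs thus also shield the inputs from the disturbance caused by the output wires.

### D. The races

*Race $i$* begins when both $a_{i-1}^\pm$ are absorbed, where $a_0^\pm=a_0$. It ends when one of $a_i^\pm$ is absorbed. For $i=1,2$ it is followed by *crossing $i$*, which lasts until the other end of rung $i$ is absorbed.

In race $i$, let $r^\pm$ be the distances from the two tips to $a_i^\pm$ if $i\le2$, and to $q$ if $i=3$. Then $U_i^\pm=r^\pm I_i^\pm$. Put

$$\Phi_{i,g}(r)=\tfrac12(1+\rho_ig)r^2+\rho_ir.$$

Equation (7.4) becomes

$$\Phi'_{i,g^-}(r^-)\,I_i^--\Phi'_{i,g^+}(r^+)\,I_i^+=e_i, \tag{7.7}$$

where $g^\pm$ are replaced by $0$ for $i=2,3$.

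*Race 1.* By induction both inputs satisfy Eq. (6.2), so their resistances differ by at least $(1/2-o(1))\delta_3$. The rest of the argument is symmetric between the rails, so suppose that $+$ has the larger input resistance. There is then a constant $g=O(1/K)$ such that, throughout the race,

$$g^+\le g,\qquad g^-\ge g+\gamma,\qquad\gamma=\frac{\delta_3}{4K^2}=\frac{h^{-20}}4.$$

Take $\Psi=\Phi_{1,g+\gamma}(r^-)-\Phi_{1,g}(r^+)$. Its initial value is $\rho_1\gamma/2=(1/16+o(1))h^{-41}$. Since $\Phi'_{1,g}$ increases with $g$, Eq. (7.7) shows that the drift of $\Psi$ is at least $-|e_1|$.

Equations (7.2) and (7.6) now give $\Psi\ge h^{-41}/20$ throughout the race. Hence $r^-$ cannot reach zero, and $+$ wins. Because $\Phi_{1,g+\gamma}(\delta_1)=O(h^{-42})$, the loser is left with a gap greater than $\delta_1$.

*Crossing $i$.* Suppose that $+$ has won race $i\le2$ and that the loser's gap exceeds $\delta_i$. The vertex $a_i^-$ is now approached by two tips, one along its rail and one along the rung. Both gaps are at least $\delta_i$, so the crossing lasts at least $\delta_i$.

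Consider the crossing up to time $11\delta_i$. The leading tip has advanced by at most $11\delta_i$, so $U_{i+1}^+=(1-o(1))I_{i+1}^+$. By Eq. (7.1), $u(a_i^-)\le2\delta_i$, so $U_{i+1}^-=I_{i+1}^-+o(1)$. Equation (7.4) at level $i+1$ then shows that the two currents $I_{i+1}^\pm$ differ by $o(1)$. Their sum is $1-o(1)$, so each is $1/2+o(1)$.

All but $o(1)$ of $I_{i+1}^-$ goes to the two tips approaching $a_i^-$. The one with the smaller gap receives at least $1/5$. Its gap is at most $\delta_i$, so there can be at most $2\delta_iw$ arrivals of this kind before $a_i^-$ is absorbed.

The crossing therefore ends before time $11\delta_i$. By then the leading tip has advanced by at least $\delta_i/3$.

*Races 2 and 3.* Race $i+1$ starts with $r^-=1$ and $r^+\le1-\delta_i/3$. Thus

$$\Psi=\Phi_{i+1,0}(r^-)-\Phi_{i+1,0}(r^+)$$

starts at $\delta_i/4$ or more. Its drift is $-e_{i+1}=o(\delta_i)$, and $\eta=o(\delta_i)$. So $\Psi\ge\delta_i/5$ throughout, and $+$ wins again.

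At the end of race 2 the loser's gap exceeds $\delta_2$, because $\Phi_{2,0}(\delta_2)=O(h^{-22})=o(\delta_1)$. This is the hypothesis needed for crossing 2. At the end of race 3 we have $r^-\ge\sqrt{2\delta_2/5}$, whereas $\delta_3=o(\sqrt{\delta_2})$.

*Completion.* The winner is now within $\delta_3$ of $q$. Equation (7.1) gives $r^-I_3^-=U_3^-\le3\delta_3$. During the next $2\delta_3$ units of time $r^-$ stays above $\sqrt{\delta_2}/2$, so $I_3^-=o(1)$. The winner receives current $1-o(1)$ and reaches $q$ within this time.

The winner's vertex $a_3$ is then occupied, so its output wire has $\xi=0$. The loser's vertex $a_3$ is joined to the cluster by two pieces of rail in parallel. One has length $\delta_3$ and the other has length $\Omega(\sqrt h\,\delta_3)$. Their combined resistance is $(1+o(1))\delta_3$, so the loser's wire has $\xi=1$. By Eq. (7.3), both outputs satisfy Eq. (6.2) until they are read. The error bounds do not depend on the errors of earlier gates, so errors do not accumulate.

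It remains to check the logic, now with the original meaning of the signs. By Eq. (6.2), the upper input has the larger resistance exactly when $\xi^+=1$ and $\xi^-=0$, that is, when both operands are $1$. In that case the upper rail wins and both outputs represent $0$. Otherwise the lower rail wins and both represent $1$. The gate computes NAND, and Lemma 8 follows. ∎

Once the last gate of the program is completed, every wire has been read. Each losing vertex $a_3$ is then cut off from the source, so further growth cannot change the record.

## VIII. Lower Bounds for Sampling

The decoder of Theorem 2 reads a value for each stack instruction from the occupancy of $a_3^+$. It checks in parallel that each value is the NAND of its operands, and it rejects if any check fails. By induction, a list that passes is the true computation. The final block of that list gives the final register values.

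It remains to feed the device properly and to bound the number of particles.

*Proof of Theorem 2(a).* Let $S\le(N+2)\tau$ be the number of gates, and put $M=10Sw$. Join the last exit to the source by a straight channel of $M+2$ lattice steps.

Until the last gate is completed, every particle is a device particle and no edge carries more current than $I$. The device is therefore properly fed, and Lemma 8 applies. The size of the medium is $n=O(SKw)=N\tau^{O(1)}$. ∎

*Proof of Theorem 2(b).* Here all lengths are in lattice steps. Put

$$b=10\tau w,\qquad\ell=b^2\bigl\lceil\sqrt{N+2}\,\bigr\rceil^2,\qquad M=32\,\ell^{3/2}. \tag{8.1}$$

The number $b$ bounds both the distance across a block and the number of device particles that the block needs. Append $\sqrt\ell$ idle blocks, each consisting of one instruction with constant operands and no pushes.

Place the source at $(0,0)$ and the seed at $(0,-M-\ell)$, with the device extending to the right of the seed. Add the two squares

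$$Q_1=[-M-\ell-1,-1]\times[-M-\ell,0],\qquad Q_2=[1,M+1]\times[-M,0].$$

The square $Q_1$ meets the rest of the medium only at the source and the seed.

Join the first feed point of every block to $Q_2$ by a vertical channel of length $\ell$, called a *tooth*. The teeth cross no wires, because the upper stack is empty between blocks. The device has width less than $M$ and height less than $\ell/2$, so it fits below $Q_2$. There are at most $2\ell/b$ teeth.

We have $M=N^{3/2}\tau^{O(1)}$ and $n=O(M^2)$. The resistance between any two sites of a square grid is at most a constant times the logarithm of its side. The connection through $Q_1$ therefore gives $R=O(\log M)$.

Normalize $u(s)=1$. Follow the growth until one of four events occurs: the program is completed, a tooth is half absorbed, an estimate of Sec. VII A fails, or $M$ particles have landed. The next three statements hold up to that time.

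First, $u\ge1/2$ on $Q_2$. Each tooth carries current at most $2/\ell$. By superposition, the potential drop anywhere in $Q_2$ is at most

$$\frac{2\ell}{b}\cdot\frac2\ell\cdot O(\log M)=o(1),$$

where we used $\log M=O(\tau)$.

Second, the device is properly fed. The cluster cannot reach it from outside without first traversing a tooth. Decompose the current into paths of decreasing potential. A path that visits an unabsorbed device vertex with $u<1/2$ cannot return to $Q_2$, so it ends along a device edge.

Hence every device edge with an endpoint of potential below $1/2$ carries current at most $I$. It follows that $\min(u(y),1/2)\le I\operatorname{dist}(y,\bar A)$. Since $u\le1$, this implies Eq. (7.1). Positivity of $I$ is part of the next statement.

Third,

$$I\ge\frac1{8b\sqrt\ell}. \tag{8.2}$$

Suppose not. The next $\sqrt\ell$ unabsorbed feed points that have teeth lie within distance $b\sqrt\ell$ of $\bar A$. By Eq. (7.1), their potentials are below $1/4$. Each of their teeth then delivers current at least $1/(4\ell)$, and all this current ends along device edges. No decreasing path uses two of these teeth. Thus $I\ge1/(4\sqrt\ell)$, a contradiction.

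We now determine which event stops the growth. The total current is at least $1/R$, so a particle enters along a given tooth with probability at most $2R/\ell$. Over $M$ particles, the number of such arrivals is dominated by a binomial variable of mean $O(\sqrt\ell\log M)$. By the Chernoff bound, the probability that some tooth is half absorbed is $e^{-\Omega(\ell)}$.

The total current is at most $2$, because the source has two edges. By Eq. (8.2), each particle is a device particle with probability at least $1/(16b\sqrt\ell)$. The program needs at most $(N+2)b\le\ell/b$ device particles, while $M$ trials at this rate have mean $2\ell/b$. Another Chernoff bound shows that the particles run out first with probability $o(1)$.

By Lemma 8, the program is therefore completed correctly with probability $1-o(1)$. This is at least $3/4$ when $C_1$ is large. ∎

*Proof of Corollary 3.* Run the approximate sampler on the medium of Theorem 2 and apply the decoder, repeating until it accepts. Each trial succeeds with probability at least $3/4-1/2=1/4$, and the answer is never wrong.

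With construction (b), a polylogarithmic-time sampler solves a $\mathbf P$-complete problem in expected polylogarithmic time. This proves (i). A sampler with time $O(M^{2/3-\alpha})$, where we may assume $\alpha<2/3$, evaluates register programs in time $N^{1-3\alpha/2}\tau^{O(1)}$. This contradicts Hypothesis S and, together with Theorem 1, proves (ii). Construction (a) gives (iii) in the same way. ∎

## IX. Conclusions

Interference between walkers does not by itself limit the parallel simulation of DLA. A small number of sweeps resolves all interferences among nearly $1/p$ consecutive particles, where $p$ is the largest growth probability. Large values of $p$ use up resistance, and only a logarithmic amount is available in the plane. These two facts give time $M^{2/3+o(1)}$ without any assumption about the shape of the cluster.

Conversely, the randomness of the walkers does not prevent DLA from carrying out a long computation. In suitable planar media the distribution of clusters is itself hard to sample, unless $\mathbf P\subseteq\mathbf{RNC}$. Under Hypothesis S, the optimal mass exponent is $2/3$ for low-resistance planar media, and general planar media admit no polynomial speed-up.

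For the lattice without obstacles we have proved only the upper bound. The simulations of Ref. [3] suggest the smaller exponent $1/D\approx0.58$ in the open plane, and our results neither establish nor exclude it. Under Hypothesis S, any proof of an exponent below $2/3$ must use a property of the plane beyond planarity and logarithmic resistance.
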